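\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf A Gap-Junction Network of $n$ FitzHugh--Nagumo Neurons\\[3pt]
Has at Most $2^n$ Stable Steady States}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A network of neurons can hold information in its stable steady states, so one would like to know how many it can have. In the FitzHugh--Nagumo (FHN) model, $n$ coupled neurons have up to $3^n$ steady states, and deciding which are stable has been difficult even for $n=3$. In this work we prove that $n$ FHN neurons joined by nonnegative conductances have at most $2^n$ stable steady states. This holds for every graph and every coupling strength, and the neurons need not be identical. Weakly coupled bistable neurons attain the bound. The proof counts complex solutions in a product of half-planes, and it also applies to Hindmarsh--Rose neurons and to the local minima of ferromagnetic $\phi^4$ energies. For FHN chains with positive conductances we obtain the sharp bound on nondegenerate steady states of each index. Finally, for $n\ge3$ identical FHN neurons with time-scale ratio $\epsilon<1$ and uniform all-to-all coupling of either sign, we determine the number of linearly stable steady states throughout parameter space. This settles the problem left open by Hanan, Mehta, Moroz and Pouryahya.
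\end{abstract}

\paragraph{The FitzHugh--Nagumo network}
The FHN equations \cite{FitzHugh,Nagumo} describe an excitable cell by a voltage $x$ and a recovery variable $y$. A network of $n$ such cells obeys
\begin{equation}\label{fhn}
\dot x_i=x_i-\frac{x_i^3}{3}-y_i+\sum_{j\ne i}c_{ij}(x_j-x_i),
\qquad
\dot y_i=\epsilon_i(x_i+a_i-b_iy_i),
\end{equation}
where $a_i\in\R$ and $b_i,\epsilon_i>0$ throughout. We speak of a \emph{gap-junction network} when all conductances $c_{ij}$ are nonnegative. They need not be symmetric, so rectifying junctions are allowed. The model of Hanan, Mehta, Moroz and Pouryahya \cite{HMMP} has identical cells and $c_{ij}=-g$, with $g$ of either sign.

Our main argument works for a wider class of cells. Consider
\begin{equation}\label{gen}
\dot x_i=P_i(x_i,y_i)+(Wx)_i,\qquad \dot y_i=Q_i(x_i,y_i),
\end{equation}
where $x_i\in\R$, the vector $y_i$ has any dimension (possibly zero), and $P_i,Q_i$ are $C^1$. The real matrix $W$ is \emph{Metzler}, meaning that $W_{ij}\ge0$ for $i\ne j$. We make two assumptions on each cell.
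\begin{itemize}
\item[(H1)] For each fixed voltage $x$, the equation $Q_i(x,y)=0$ has exactly one solution $y=Y_i(x)$. At this solution all eigenvalues of $\partial_yQ_i$ have negative real part.
\item[(H2)] The steady-state current $f_i(x)=-P_i(x,Y_i(x))$ is a polynomial of degree at least two or, more generally, a rational function with a pole of order at least two at infinity.
\end{itemize}
A gap-junction network \eqref{fhn} has this form, with $W_{ij}=c_{ij}$ for $i\neq j$, $W_{ii}=-\sum_{j\ne i}c_{ij}$ and
\[
f_i(x)=\frac{x^3}{3}-\Bigl(1-\frac1{b_i}\Bigr)x+\frac{a_i}{b_i}.
\]
With the usual signs of their parameters, the Hindmarsh--Rose model satisfies (H1) and (H2) with a cubic $f_i$, and the Izhikevich model between resets satisfies them with a quadratic $f_i$.

\paragraph{Stationary points in FHN networks}
By (H1), a steady state of \eqref{gen} is determined by its voltages. These are the real zeros of the map
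\[
F(z)=f(z)-Wz,\qquad f(z)=\bigl(f_1(z_1),\dots,f_n(z_n)\bigr).
\]
A steady state is \emph{nondegenerate} if $DF$ is invertible there. By \emph{stable} we mean stable in the sense of Lyapunov. By \emph{linearly stable} we mean that all eigenvalues of the full Jacobian have negative real part.

A single FHN cell can be bistable, and $n$ uncoupled cells then have $2^n$ stable states. These persist under weak coupling \cite{Keener,MS,Stehlik,HMSS}. Stronger coupling has been analysed for particular networks, such as two neurons \cite{CW} and rings of scalar cubic units \cite{BFG}. It has also been explored numerically for square lattices \cite{MHK} and for random couplings \cite{MLP}. Continuation from weak coupling does not give an upper bound, since new steady states may appear. Even on a ring, states can vanish and later return as the coupling grows \cite{HMSS2}.

Bistability of the cells is also not enough to give a bound of $2^n$. Bronski, DeVille, Ferguson and Livesay \cite{BDFL} construct double-well potentials for which coupling raises the number of stable states above $2^n$. In their Example 3.12, two cells joined by a positive weight have at least six. For FHN cells, the only general bound that we know of comes from B\'ezout's theorem and degree theory. There are at most $3^n$ steady states, and their local degrees sum to one, which leaves room for $(3^n+1)/2$ linearly stable ones.

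Hanan et al.\ \cite{HMMP} applied discriminant varieties and cylindrical algebraic decomposition to three all-to-all coupled neurons. They partitioned the parameter space by the number of steady states, but could count the stable ones only on the line $a=0$, $b=2$. On one interval of $g$ they report $14$ stable states. This number equals $(3^3+1)/2$ and exceeds $2^3$, so it raises the question whether electrical coupling can give FHN neurons more stable states than they could have separately. We show that it cannot, both for arbitrary gap-junction networks (Theorems \ref{main} and \ref{fhnthm}) and, for linearly stable states, in the model of \cite{HMMP} with either sign of $g$ (Theorem \ref{all}).

\paragraph{Algebraic tools}
The idea is to inject a small imaginary current into every cell. A stable state responds by moving all its voltages into the upper half-plane $\HH=\{z\in\C:\im z>0\}$. The solutions in $\HH^n$ can be counted exactly, because nonnegative coupling never lets one cross the boundary of $\HH^n$.

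This idea has several relatives. That ferromagnetic coupling confines complex zeros goes back to Lee and Yang \cite{LY}. Helton, Rashid Far and Speicher \cite{HRS} use the invariance of a half-plane to single out one solution of a quadratic matrix equation. The integer $\kappa$ below belongs to the one-variable theory of generalized Nevanlinna functions \cite{KL}. We have not seen such a count used to bound the stable states of a network.

We use two standard facts.
\begin{itemize}
\item[(A)] \emph{Conservation of number} \cite[Ch.~5]{GH}, \cite[Ch.~9]{Lloyd}. Let $D\subset\C^n$ be open. Let $G_t:D\to\C^n$, $0\le t\le1$, be holomorphic in $z$ and continuous in $(t,z)$. If the zeros of all the $G_t$ lie in one compact subset of $D$, then each $G_t$ has finitely many zeros, and their number with multiplicity is independent of $t$. Multiplicities are positive integers, and equal one exactly at nondegenerate zeros.
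\item[(B)] \emph{Perron--Frobenius theory} \cite[Chs.~2 and 6]{BP}. For a Metzler matrix $M$, let $s(M)$ be the largest real part of an eigenvalue. Then $s(M)$ is an eigenvalue, and it has a positive eigenvector if $M$ is irreducible. If $Mv<0$ for some $v>0$, then $s(M)<0$.
\end{itemize}
Vector inequalities are componentwise, and $1\times1$ matrices count as irreducible. Thus $W$ is irreducible when the coupling graph is strongly connected.

For a steady state $x$ put
\[
s(x)=s\bigl(-DF(x)\bigr)=s\bigl(W-\diag f_i'(x_i)\bigr).
\]
We call $x$ \emph{statically stable} if $s(x)<0$. Such a state may still be unstable for \eqref{gen}, for instance after a Hopf bifurcation. For upper bounds we need only the following implication, which replaces the Routh--Hurwitz criterion. Reductions of this kind are familiar for monotone systems \cite{ES}, although \eqref{gen} need not be monotone.

\begin{lemma}\label{static}
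If $s(x)>0$, the Jacobian of \eqref{gen} at $x$ has a positive eigenvalue. Hence every stable steady state satisfies $s(x)\le0$.
\end{lemma}

\begin{proof}
Evaluate all derivatives at the steady state, and for $\lambda\ge0$ set
\[
\eta_i(\lambda)=\lambda-\partial_xP_i-\partial_yP_i\,(\lambda-\partial_yQ_i)^{-1}\partial_xQ_i .
\]
By (H1) this function is real and continuous. It satisfies $\eta_i(0)=f_i'(x_i)$ and tends to $+\infty$ as $\lambda\to\infty$. So the continuous function $s(W-\diag\eta_i(\lambda))$ is positive at $0$ and tends to $-\infty$. It vanishes at some $\lambda>0$, and by (B) the matrix then has a null vector $\xi\ne0$. The vector with components $\bigl(\xi_i,(\lambda-\partial_yQ_i)^{-1}\partial_xQ_i\,\xi_i\bigr)$ is an eigenvector of the Jacobian with eigenvalue $\lambda$.
\end{proof}

Let $\kappa(f_i)$ be the number of solutions in $\HH$ of $f_i(z)=w$, with multiplicity, where $w\in\HH$. No solution can become real or escape to infinity, so this number does not depend on $w$. For a polynomial of degree $d$, taking $w=\ii R$ with $R$ large shows that
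\begin{equation}\label{kappa}
\kappa=
\begin{cases}
\lceil d/2\rceil&\text{if the leading coefficient is positive,}\\
\lfloor d/2\rfloor&\text{if it is negative.}
\end{cases}
\end{equation}
For an FHN cell $\kappa=2$, the two roots having arguments near $\pi/6$ and $5\pi/6$. Write $K=\prod_i\kappa(f_i)$.

\begin{lemma}\label{count}
For every $w\in\HH^n$, the equation $F(z)=w$ has exactly $K$ solutions in $\HH^n$, counted with multiplicity.
\end{lemma}

\begin{proof}
Put $F^t(z)=f(z)-tWz$ for $0\le t\le1$, and let $z\in\C^n$ solve $F^t(z)=w$. If $z_i$ is a coordinate of largest modulus, then
\[
|f_i(z_i)|\le\|W\|_\infty|z_i|+\|w\|_\infty .
\]
By (H2) this bounds $z$. It then bounds every $f_j(z_j)$, so the solutions also stay away from the poles. Both bounds are uniform in $t$ and for bounded $w$.

Now suppose that $z$ lies in the closure of $\HH^n$ and that $z_i$ is real. Then $f_i(z_i)$ is real, so
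\begin{equation}\label{key}
\im F^t_i(z)=-t\sum_{j\ne i}W_{ij}\im z_j\le0 .
\end{equation}
Since $\im w_i>0$, no solution lies on $\partial\HH^n$. We may therefore apply (A) to $F^t-w$ on $\HH^n$ with the poles removed. At $t=0$ the equations decouple and have $K$ solutions there.
\end{proof}

The bounds in this proof, together with (A), show that $F$ has finitely many complex zeros. They also show that all solutions of $F(z)=w$ approach these zeros as $w\to0$. For \eqref{fhn} the same homotopy in $\C^n$ gives $3^n$ zeros with multiplicity.

It remains to see which real zeros can be reached from the set
\[
\Omega=\{z\in\HH^n:\ F(z)\in\HH^n\}.
\]

\begin{lemma}\label{closure}
Let $W$ be irreducible. A steady state $x$ lies in $\overline\Omega$ if and only if $s(x)\le0$.
\end{lemma}

\begin{proof}
For $z\in\Omega$ put $d_i=\im f_i(z_i)/\im z_i$. Then
\[
(W-\diag d_i)\,\im z=-\im F(z)<0,
\]
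so $s(W-\diag d_i)<0$ by (B). As $z\to x$ we have $d_i\to f_i'(x_i)$. Hence $x\in\overline\Omega$ implies $s(x)\le0$.

Conversely, let $s(x)\le0$. By (B) there is $v>0$ with $DF(x)v\ge0$. As $f_i$ is not affine, we can write
\[
f_i(x_i+h)=f_i(x_i)+f_i'(x_i)h+\alpha_ih^{m_i}+O(h^{m_i+1}),
\]
with $\alpha_i\ne0$ real and $m_i\ge2$. Because $m_i\ge2$, there is $\theta_i\in(0,\pi)$ with $\alpha_i\sin(m_i\theta_i)>0$. Take $z_i=x_i+tv_ie^{\ii\theta_i}/\sin\theta_i$ with $t>0$. Then $\im z=tv>0$, and
\[
\im F_i(z)=t\,(DF(x)v)_i+\alpha_i\sin(m_i\theta_i)\Bigl(\frac{tv_i}{\sin\theta_i}\Bigr)^{m_i}+O(t^{m_i+1}).
\]
This is positive for small $t$. So $z\in\Omega$, and $z\to x$ as $t\to0$.
\end{proof}

\paragraph{Results for arbitrary networks}
The upper bound requires no genericity assumption. It comes from an exact identity, in which complex steady states account for any shortfall.

\begin{theorem}\label{main}
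Let the network \eqref{gen} satisfy {\rm(H1)} and {\rm(H2)}, with $W$ Metzler.
\begin{itemize}
\item[(a)] At most $K=\prod_i\kappa(f_i)$ steady states satisfy $s(x)\le0$. In particular, at most $K$ steady states are stable.
\item[(b)] Suppose that $W$ is irreducible and that no steady state has $s(x)=0$. Let $S$ be the number of statically stable states, and let $C$ be the number of zeros of $F$ in $\HH^n$, with multiplicity. Then
\[
S+C=K.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume first that $W$ is irreducible. Around the complex zeros $\zeta$ of $F$ choose small open balls $B_\zeta$ whose closures are disjoint and avoid the poles. Choose $\rho>0$ so that all solutions of $F(z)=w$ lie in these balls whenever $\|w\|<\rho$. Put $U=\{w\in\HH^n:\|w\|<\rho\}$.

For $w\in U$ there is no solution on $\partial B_\zeta$, and by \eqref{key} there is none on $\partial\HH^n$. Since $U$ is convex, (A) shows that the number $\mu(\zeta)$ of solutions in $B_\zeta\cap\HH^n$, with multiplicity, is the same for all $w\in U$. Lemma \ref{count} gives
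\begin{equation}\label{sum}
\sum_\zeta\mu(\zeta)=K .
\end{equation}

We claim that $\mu(\zeta)\ge1$ if and only if $\zeta\in\overline\Omega$. If $\mu(\zeta)\ge1$, letting $w\to0$ in $U$ produces points of $\Omega$ that tend to $\zeta$. Conversely, a point $z\in\Omega$ close enough to $\zeta$ lies in $B_\zeta\cap\HH^n$ and has $F(z)\in U$, so $\mu(\zeta)\ge1$.

By Lemma \ref{closure}, every steady state with $s(x)\le0$ therefore contributes at least one to \eqref{sum}. With Lemma \ref{static}, this proves (a) for irreducible $W$.

For (b), note that only zeros in the closure of $\HH^n$ contribute to \eqref{sum}. A zero in $\HH^n$ contributes its multiplicity. A zero $\zeta\in\partial\HH^n$ has a real coordinate $\zeta_i$. By \eqref{key} with $t=1$, the coordinate $\zeta_j$ is then real whenever $W_{ij}>0$. Irreducibility makes $\zeta$ real. Such a zero contributes exactly when $s(\zeta)\le0$, which under our hypothesis means $s(\zeta)<0$. It is then nondegenerate, so it contributes one. This proves (b).

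Finally, let $W$ be reducible. Order the cells so that $W$ is block lower triangular with irreducible diagonal blocks. Then $s(x)\le0$ if and only if the same inequality holds for each diagonal block of $-DF(x)$. Once the voltages in the earlier blocks are fixed, the next block satisfies an irreducible system in which each $f_i$ is shifted by a real constant. Such a shift does not change $\kappa(f_i)$. Multiplying the bounds for the blocks proves (a).
\end{proof}

\begin{theorem}\label{fhnthm}
Let \eqref{fhn} be a gap-junction network.
\begin{itemize}
\item[(a)] It has at most $2^n$ stable steady states. On every graph this number is attained for suitable cells and positive conductances.
\item[(b)] Suppose that the graph is strongly connected and that all $N$ steady states are nondegenerate. Then
\[
S+C=2^n,\qquad N\le3^n-2(2^n-S).
\]
In particular, $N=3^n$ forces $S=2^n$.
\item[(c)] If $\sum_{j\ne i}c_{ij}<1-1/b_i$ for every $i$, then a stable state has no zero voltage and is determined by the signs of its voltages.
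\item[(d)] If $c_{ij}=c_{ji}$ and $\epsilon_ib_i^2\ge1$ for all $i,j$, then every statically stable state is asymptotically stable, and every trajectory converges. A set of at most $2^n$ steady states contains the limit of almost every trajectory.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The bound is Theorem \ref{main}(a) with $\kappa(f_i)=2$. A cell with $a_i=0$ and $b_i=2$ is linearly stable at $x_i=\pm\sqrt{3/2}$. The $2^n$ combinations of these states persist for small conductances.

(b) The identity is Theorem \ref{main}(b). The zeros in $\HH^n$ and their conjugates account for $2C$ of the $3^n$ complex zeros, which gives the inequality.

(c) Move the diagonal of $W$ into $f$, which leaves $F$ unchanged. Now $W\ge0$ entrywise, and $f_i(z)=z^3/3-p_iz+a_i/b_i$ with
\[
p_i=1-1/b_i-\sum_{j\ne i}c_{ij}>0 .
\]
Along the homotopy of Lemma \ref{count}, every solution in $\HH^n$ has $\im f_i(z_i)>0$. Since
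\[
\im f_i(u+\ii v)=v\,(u^2-v^2/3-p_i),
\]
it satisfies $|\re z_i|>\sqrt{p_i}$. By (A), the number of solutions with prescribed signs of $\re z_1,\dots,\re z_n$ is independent of $t$ and of $w\in\HH^n$. Taking $t=0$ and $w_i=\ii R$ with $R$ large shows that this number is one. In the proof of Theorem \ref{main}, each stable state is a limit of solutions in $\HH^n$. Hence $|x_i|\ge\sqrt{p_i}$, and no two stable states have the same signs. A reducible network is treated block by block as before.

(d) We use a Lyapunov function of the classical Brayton--Moser type \cite{BM}. By symmetry $F=\nabla V$, where $V(x)\to\infty$ as $|x|\to\infty$. Put $e_i=y_i-(x_i+a_i)/b_i$. Then
\[
\dot x_i=-F_i-e_i,\qquad \dot e_i=-\epsilon_ib_ie_i-\dot x_i/b_i .
\]
The proper function $E=V+\frac12\sum_ib_ie_i^2$ therefore satisfies
\[
\dot E=-\sum_i\bigl(F_i^2+(\epsilon_ib_i^2-1)e_i^2\bigr)\le0 .
\]
On an orbit with $\dot E\equiv0$ we have $F(x)\equiv0$, so $x$ is constant and $e=0$. By LaSalle's principle, every trajectory converges to one of the finitely many steady states. A statically stable state is a strict local minimum of $E$, and hence is asymptotically stable. By Lemma \ref{static} and the centre-stable manifold theorem, the initial data that converge to states with $s(x)>0$ form a null set. Theorem \ref{main}(a) bounds the number of the remaining states.
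\end{proof}

Table \ref{tab} compares part (b) with the computation in \cite{HMMP} for $g<0$. The inequality is an equality in the last two columns. When six stable states are lost, six zeros enter $\HH^3$ and six enter its conjugate, so $N$ drops from $27$ to $15$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
$g$&$(-\infty,-1/6)$&$(-1/6,g_*)$&$(g_*,0)$\\
\hline
Steady states $N$&3&15&27\\
Statically stable states $S$&2&2&8\\
\hline
Zeros in $\HH^3$, $C=8-S$&6&6&0\\
Bound $27-2C$ on $N$&15&15&27\\
\hline
\end{tabular}
\caption{The case $n=3$, $a=0$, $b=2$, with $g_*\approx-0.0675$ and finitely many values of $g$ omitted. The first two rows are taken from \cite{HMMP}. No value of $\epsilon$ is specified for those counts, and we read them as referring to static stability.}
\label{tab}
\end{table}

Theorem \ref{main} and \eqref{kappa} apply to other models in the same way. A gap-junction network of Hindmarsh--Rose neurons has at most $2^n$ stable steady states, and a gap-junction network of Izhikevich neurons has at most one. Every ferromagnetic $\phi^4$ energy
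\[
\sum_i\bigl(\lambda_ix_i^4+m_ix_i^2-h_ix_i\bigr)-\sum_{i<j}J_{ij}x_ix_j,
\qquad\lambda_i>0,\quad J_{ij}\ge0,
\]
has at most $2^n$ local minima, whatever the real numbers $m_i$ and $h_i$. The bound $2^n$ also holds for \eqref{fhn} whenever there are signs $\sigma_i=\pm1$ with $\sigma_i\sigma_jc_{ij}\ge0$, because multiplying $(x_i,y_i,a_i)$ by $\sigma_i$ makes $W$ Metzler. This includes repulsive coupling on any bipartite graph.

The proof also gives a way to find all stable states of a strongly connected FHN gap-junction network by following $2^n$ paths, where a total-degree homotopy follows $3^n$. Choose $w\in\HH^n$ and start from the solutions of $f(z)=w$ in $\HH^n$. Follow $F^t(z)=w$ up to $t=1$, and then follow $F(z)=\tau w$ as $\tau$ decreases from $1$ to $0$. Every stable state is the limit of one of these paths, since its $\mu$ is positive. For almost every $w$ the paths are nonsingular while $\tau>0$. Indeed, the critical values of each $F^t$ lie in a complex hypersurface, so the exceptional $w$ form a semialgebraic set of real dimension at most $2n-1$.

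\paragraph{Results for chains}
Suppose that $c_{ij}>0$ for $|i-j|=1$ and $c_{ij}=0$ otherwise. Then $DF(x)$ is tridiagonal and has real eigenvalues. We call the number of negative eigenvalues the \emph{index} of $x$. In this case the imaginary parts also detect the unstable states.

\begin{theorem}\label{chain}
A chain \eqref{fhn} with positive conductances has at most $\binom nk2^{n-k}$ nondegenerate steady states of index $k$, for each $0\le k\le n$. All these bounds are attained at once when $a_i=0$, $b_i=2$ and the conductances are small.
\end{theorem}

\begin{proof}
Without coupling, cells with $a_i=0$ and $b_i=2$ have $3^n$ nondegenerate steady states, and the index is the number of zero voltages. This gives the second assertion.

For the bound, consider the equation $F(z)=(0,\dots,0,\ii\delta)$ with $\delta>0$. For a solution $z$ put $v_i=\im z_i$. Set also $v_0=0$, $v_{n+1}=1$, $c_{1,0}=1$ and $c_{n,n+1}=\delta$. If $v_i=0$ for some $1\le i\le n$, the $i$th equation gives
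\[
c_{i,i-1}v_{i-1}+c_{i,i+1}v_{i+1}=0 .
\]
Two consecutive zeros would thus force $v_{n+1}=0$. Hence $v_1\ne0$, and every zero among $v_2,\dots,v_n$ has neighbours of opposite signs. The number $\nu(z)$ of sign changes in $v_1,\dots,v_{n+1}$, with zeros deleted, is therefore constant near each solution. By (A), the number $N_k$ of solutions with $\nu=k$, counted with multiplicity, does not depend on $\delta$, on the cells, or on the positive conductances.

Let $x$ be a nondegenerate steady state. Let $\Delta_0=1,\Delta_1,\dots,\Delta_n$ be the leading principal minors of $DF(x)$. For small $\delta$ there is exactly one solution near $x$, and Cramer's rule gives
\[
\lim_{\delta\to0}\frac{v_i}{\delta}=\frac{\Delta_{i-1}}{\Delta_n}\prod_{j=i}^{n-1}c_{j,j+1}\qquad(1\le i\le n).
\]
By Sturm's theorem for tridiagonal matrices \cite[Ch.~II]{GK}, every zero in $\Delta_0,\dots,\Delta_n$ has neighbours of opposite signs, and the number of sign changes is the index of $x$. So $\nu$ equals the index for small $\delta$. It follows that at most $N_k$ nondegenerate states have index $k$. In the weakly coupled example these states account for all $3^n$ solutions, which shows that $N_k=\binom nk2^{n-k}$.
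\end{proof}

\paragraph{Results for all-to-all coupling}
We return to the model of \cite{HMMP}, with $n\ge3$, common parameters $a\in\R$, $b>0$ and $0<\epsilon<1$, and $c_{ij}=-g$. Theorem \ref{fhnthm} does not cover $g>0$, but the symmetry allows a direct treatment of both signs. It is well known that steady states of such networks consist of at most three clusters of equal voltage; see, for example, \cite{SBK}. We show that a linearly stable state has at most two clusters, and that each ordered division of the cells into two clusters carries at most one such state.

Put
\begin{gather*}
\theta=\min(\epsilon b,1/b)<1,\qquad p=1-1/b+ng,\qquad q=1-\theta+ng,\\
r=\sqrt{1-\theta+n\max(g,0)},\qquad a_*=(b-1)r-br^3/3 .
\end{gather*}
Define $\mathcal J_0=(-a_*,\infty)$ and $\mathcal J_n=(-\infty,a_*)$. For $1\le k\le n-1$ write $l=n-k$, and set $\mathcal J_k=\emptyset$ if $p\le0$. If $p>0$, put, for $|\psi|<\pi/2$,
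\begin{gather*}
u=2\sqrt p\,\sin(\psi+\pi/3),\qquad v=2\sqrt p\,\sin(\psi-\pi/3),\\
A_k(\psi)=-b\Bigl(\tfrac23p^{3/2}\sin3\psi+g(ku+lv)\Bigr).
\end{gather*}
Let $T_k$ be the set of $\psi$ for which
\begin{equation}\label{Tk}
\begin{gathered}
u^2>q\ \text{ if }k\ge2,\qquad v^2>q\ \text{ if }l\ge2,\\
u^2-q+gk>0,\qquad(u^2-q+gk)(v^2-q+gl)>g^2kl,
\end{gathered}
\end{equation}
and set $\mathcal J_k=A_k(T_k)$.

\begin{theorem}\label{all}
For this model, with any $g\in\R$, each $T_k$ is an open interval, possibly empty, on which $A_k$ is strictly monotone. The number of linearly stable steady states is exactly
\[
\sum_{\substack{0\le k\le n\\ a\in\mathcal J_k}}\binom nk .
\]
In particular, it is at most $2^n$.
\end{theorem}

\begin{proof}
The steady-state equations are
\begin{equation}\label{mf}
\frac{x_i^3}{3}-px_i=h\quad(1\le i\le n),\qquad h=-\frac ab-g\sum_jx_j .
\end{equation}
Let $\one$ be the all-ones vector. The Jacobian of \eqref{fhn} splits into $2\times2$ blocks, one for each eigenvalue $\gamma$ of the symmetric matrix $\diag(1+ng-x_i^2)-g\one\one^T$. The block has trace $\gamma-\epsilon b$ and determinant $\epsilon(1-b\gamma)$, so it is stable exactly when $\gamma<\theta$. Thus $x$ is linearly stable if and only if
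\[
M=\diag(x_i^2-q)+g\one\one^T
\]
is positive definite. Since $q\ge p$, the matrix $H=DF(x)=\diag(x_i^2-p)+g\one\one^T$ is then positive definite too. By \eqref{mf} the voltages take at most three values.

\emph{One cluster.} If every voltage equals $x$, the eigenvalues of $M$ are $x^2-q$ and $x^2-q+ng$. Both are positive exactly when $|x|>r$. Equation \eqref{mf} reads $a=(b-1)x-bx^3/3$. The right side is strictly decreasing on $x>r$ and on $x<-r$, because $r^2\ge1-1/b$. These two ranges give the terms $k=n$ and $k=0$.

\emph{Three clusters.} Let $\rho_1,\rho_2,\rho_3$ be the three distinct roots of $x^3/3-px=h$. The derivatives $d_j=\rho_j^2-p$ satisfy $\sum_j1/d_j=0$, as they do for any cubic with simple roots. Choose one cell in each cluster, and let $\xi$ have the entries $1/d_j$ at these cells and zeros elsewhere. Then $\one^T\xi=0$ and $\xi^TH\xi=\sum_j1/d_j=0$. So the state is not linearly stable.

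\emph{Two clusters.} Suppose that $k$ cells have voltage $u$ and $l$ cells have voltage $v<u$. Then $u^2+uv+v^2=3p$, so $p>0$. The angle $\psi$ parametrizes these pairs bijectively, with $h=\frac23p^{3/2}\sin3\psi$. Hence \eqref{mf} is equivalent to $a=A_k(\psi)$. The matrix $M$ has the eigenvalue $u^2-q$ with multiplicity $k-1$, the eigenvalue $v^2-q$ with multiplicity $l-1$, and the eigenvalues of
\[
\begin{pmatrix}u^2-q+gk&g\sqrt{kl}\\ g\sqrt{kl}&v^2-q+gl\end{pmatrix}.
\]
So \eqref{Tk} is the condition for linear stability.

We now show that $T_k$ is an interval. Replacing $\psi$ by $-\psi$ sends $(u,v)$ to $(-v,-u)$, so $T_l=-T_k$. As $n\ge3$, we may therefore assume $l\ge2$. Stability then requires $v^2>p$, that is, $\psi<\pi/6$. If $\psi\le-\pi/3$, then $u\le0$. In that case let $\xi$ have the entry $2$ at one cell of the first cluster, the entry $-1$ at two cells of the second, and zeros elsewhere. Then
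\[
\xi^TH\xi=4(u^2-p)+2(v^2-p)=2u(u-v)\le0 .
\]
Hence $T_k\subset(-\pi/3,\pi/6)$.

On $[-\pi/3,-\pi/6]$ both $u^2$ and $v^2$ increase with $\psi$, so the least eigenvalue of $M$ is nondecreasing. On $[-\pi/6,\pi/6]$ we can use the increasing function $h$ as a parameter. In the interior of this interval both $x=u$ and $x=v$ satisfy $x^2>p$, and
\[
\frac{d^2(x^2)}{dh^2}=-\frac{2(x^2+p)}{(x^2-p)^3}<0 .
\]
Each form $\xi^TM\xi$ is thus concave in $h$, and so is the least eigenvalue of $M$. A continuous function that is first nondecreasing and then concave is positive on an interval, possibly empty. Therefore $T_k$ is an open interval.

Finally, differentiating \eqref{mf} along the family gives $Hx'(\psi)=-b^{-1}A_k'(\psi)\one$. On $T_k$ the matrix $H$ is invertible and $x'(\psi)\ne0$, so $A_k'\ne0$. Each of the $\binom nk$ choices of the upper cluster thus carries one linearly stable state if $a\in\mathcal J_k$, and none otherwise.
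\end{proof}

Both $u^2$ and $v^2$ are affine in $\cos2\psi$ and $\sin2\psi$. The endpoints of $T_k$ are therefore found from equations of degree at most four in $\tan\psi$, whatever the value of $n$. Their images under $A_k$, together with $\pm a_*$, give the partition of parameter space sought in \cite{HMMP}. For $n=3$ there are never more than eight linearly stable states, so the value $14$ reported there for $0.3137<g<1/3$ cannot be correct.

We make no claim about general couplings of mixed sign. Nor does Theorem \ref{main} cover the Hodgkin--Huxley and Morris--Lecar models, whose steady-state currents are transcendental. The examples of \cite{BDFL} show that a bound of $2^n$ for those models would have to use more than the bistability of a single cell.

\end{document}
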